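# How Many Simulated Samples? Necessary and Sufficient Budgets for Ranked-Quotient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary and sufficient estimation (NSE) fits a model by minimizing the largest ranked quotient between the transformed data and a simulated exponential sample. Its authors suggest repeating the simulation and keeping the run with the smallest loss. This paper asks how many runs should be made. We use all $n$ ranks and $m\to\infty$ runs, in a class of location–scale models containing the normal, logistic and log-Weibull families. The selected estimator is consistent if and only if $\log m=o(n)$. It is $\sqrt n$-consistent if and only if $\log m$ has exact order $\sqrt n$. Too many runs create an explicit bias: in the normal model, $\hat\sigma/\sigma-1\sim(\log m)/n$ when $\sqrt n\ll\log m\ll n$. The results rest on a sharp small-deviation theorem for ranked quotients, conditional on the data.

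**Keywords:** indirect inference, ranked quotients, selection bias, small deviations.

## 1 Introduction

In simulation-based inference, additional simulation is normally harmless. Simulated minimum distance, approximate Bayesian computation and generalized fiducial inference compare artificial data with the observations, and more computation brings them closer to a well-defined target (Hannig et al., 2016; Forneron and Ng, 2018; Frazier et al., 2018; Bernton et al., 2019).

The NSE method of Zhang, Hu, Lu and Liu (2025) transforms the data to the exponential scale with the candidate parameter, and compares them with a simulated sample through maximum ranked quotients (MRQ). Section 3 of that paper proposes making many runs and reporting the one with the smallest loss. The effect of this selection is not analyzed there, nor, to our knowledge, elsewhere.

The existing theory of MRQ describes a typical simulated sample, whereas the best of $m$ samples lies in an event of conditional probability about $1/m$. The closest probabilistic results concern small balls with random centers. Dereich and Lifshits (2005) used subadditivity to obtain the decay constant for Wiener measure, and Dembo and Kontoyiannis (2002) survey the corresponding theory of random codebooks. We borrow the use of subadditivity from the former, and a standard entropy bound from source coding. Neither work treats ranked quotients or a parameter fitted to the closest sample.

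This paper determines the conditional small-deviation rate of MRQ. From it we derive necessary and sufficient conditions on $m$ for consistency and for the parametric rate. Both too few and too many runs destroy that rate.

Section 2 develops the probability theory and Section 3 applies it to estimation. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Theory of Selected Ranked Quotients

### 2.1 Motivations

Let $Y_{(1)}<\dots<Y_{(n)}$, $n\ge3$, be an ordered sample from $F((y-\mu)/\sigma)$, where $F$ is known, continuous and strictly increasing. Put
$$\psi=\log\{-\log(1-F)\}.$$
By equivariance, we take the true values to be $\mu=0$, $\sigma=1$ in all proofs and in this section. Write $\ell_i=\psi(Y_{(i)})$, so that the $e^{\ell_i}$ are unit exponential order statistics.

A candidate $(\mu,\sigma)$ is represented by the map $\theta z=kz+b$, with $k=1/\sigma$ and $b=-\mu/\sigma$. We identify $\theta$ with the vector $(k-1,b)^T$ and put $|\theta|=|k-1|+|b|$. For a simulated unit exponential sample, let $x_i=\log X_{(i)}$. The logarithm of the NSE criterion over all ranks is
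$$D(x,\theta)=\max_{1\le i\le n}|x_i-\psi(\theta Y_{(i)})|.$$
We call $x_i-\psi(\theta Y_{(i)})$ the residuals, and write $\Delta(x)=\min_\theta D(x,\theta)$.

**Definition 2.1.** Let $x^1,\dots,x^m$ be independent simulated samples. The *selected NSE* is the pair $(\hat x,\hat\theta)$ minimizing $D(x^j,\theta)$ over $j$ and $\theta$. Its loss is $\hat\Delta$ and its parameter estimates are $(\hat\mu,\hat\sigma)$.

Informally, a small loss requires the simulated sample to fall in a narrow tube around the data. The width of this tube on the data scale depends on the candidate parameter. Selection therefore rewards parameters that widen the tube, even when they fit less well.

### 2.2 Basic Properties

Let $P_Y$ denote probability given the data, and put $\Pi(t)=P_Y(\Delta\le t)$.

**Proposition 2.1.** The selected NSE exists and is almost surely unique, and $\Pi$ is continuous. For $0<T<m$, let $\varepsilon_T$ be the least solution of $\Pi(\varepsilon)=T/m$. Then $P_Y(\hat\Delta>\varepsilon_T)\le e^{-T}$, and for every measurable $G$,
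$$P_Y(\hat x\in G,\ \hat\Delta\le\varepsilon_T)\le T\,P_Y(x\in G\mid\Delta\le\varepsilon_T).\tag{1}$$

### 2.3 Limit Behavior of the Smallest Loss

For $d\in(0,\infty)^{N-1}$, let
$$\mathcal V(d)=\operatorname{vol}\{u\in[-1,1]^N:\ u_i-u_{i+1}\le d_i\text{ for all }i<N\}.$$
With independent unit exponential variables $E_i$, define
$$\phi(w)=\lim_{N\to\infty}\frac1N\log\mathcal V\Big(\frac{E_1}w,\dots,\frac{E_{N-1}}w\Big),\qquad
\gamma=\int_0^\infty\{1-\log w-\phi(w)\}\,dw .$$

**Theorem 2.2.** The limit $\phi(w)$ exists almost surely and is nonrandom, and $e/2\le\gamma<\infty$. Let $L\to\infty$ with $L=o(n)$, and put $n_0=\lceil\sqrt{nL}\rceil$. For all $s,t>0$,
$$\frac1L\log P_Y\Big(\max_{i\le n_0}|x_i-\ell_i|\le\frac sL,\ \max_{i>n_0}|x_i-\ell_i|\le\frac tL\Big)\xrightarrow{P}-\frac\gamma s .$$

The limit does not involve $t$: to first order, only the left end of the sample matters. Taking $s=t$ and $L=\log m$ gives the following consequence.

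**Corollary 2.1.** If $m\to\infty$ and $\log m=o(n)$, then
$$(\log m)\min_{j\le m}\max_{i\le n}|x_i^j-\ell_i|\xrightarrow{P}\gamma .$$

## 3 The inference

**Condition 3.1.** $F$ has density $f=e^{-V}$, where $V$ is convex and twice continuously differentiable, and the following hold.

(a) The function $z\psi''(z)/\psi'(z)$ is bounded and has a limit $\kappa-1$ as $z\to-\infty$.

(b) Either $\psi''<0$ everywhere or $\psi''\equiv0$.

(c) For some $\delta_0>0$, the following function is $F$-integrable:
$$B(z)=(1+z^2)\sup_{|z'-z|\le\delta_0(1+|z|)}\{1+|V'(z')|+V''(z')\}.$$

The number $\kappa$ is a left tail index, and (b) implies $\kappa\ge1$. Throughout this section Condition 3.1 holds, $m=m_n\to\infty$, and $L=\log m$. Let $I$ be the Fisher information matrix for $(\sigma,\mu)$ at $(1,0)$, and put
$$e_n=(|\hat\sigma-\sigma|+|\hat\mu-\mu|)/\sigma .$$

**Theorem 3.1.** If $L=o(n)$, then
$$e_n=O_P\Big(\frac1L+\frac Ln\Big).$$
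If in addition $L/\sqrt n\to\infty$, then
$$\frac n{\sigma L}\begin{pmatrix}\hat\sigma-\sigma\\ \hat\mu-\mu\end{pmatrix}\xrightarrow{P}\kappa\,I^{-1}\begin{pmatrix}1\\0\end{pmatrix}.\tag{2}$$

The constant $\gamma$ cancels from (2), and the limiting scale bias is always positive. The next two theorems treat small and very large budgets.

**Theorem 3.2.** If $L=o(\sqrt n)$, then for no $\delta\in(0,1]$ is
$$e_n=O_P\big(L^{-1}(L/\sqrt n)^{\delta}\big).$$

**Theorem 3.3.** If $\liminf L/n>0$, then $\lim_{\eta\downarrow0}\limsup_nP(e_n\le\eta)=0$.

These theorems also hold along subsequences. Taking $\delta=1$ in Theorem 3.2 and combining them gives the main conclusion.

**Theorem 3.4.** The selected NSE is consistent if and only if $\log m=o(n)$. It is $\sqrt n$-consistent if and only if
$$0<\liminf\frac{\log m}{\sqrt n}\le\limsup\frac{\log m}{\sqrt n}<\infty .$$

**Remark 3.1.** If $\log m\sim n^a$ with $0<a<1$, the error is $O_P(n^{-\min(a,1-a)})$, and the exponent cannot be improved. A budget growing polynomially in $n$ achieves no polynomial rate at all.

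## 4 Examples

The table gives the limit in (2), with $\gamma_E$ denoting Euler's constant.

| Family | $\kappa$ | Scale | Location |
|---|---|---|---|
| Normal | 2 | $1$ | $0$ |
| Logistic | 1 | $9/(3+\pi^2)$ | $0$ |
| Log-Weibull | 1 | $6/\pi^2$ | $-6(1-\gamma_E)/\pi^2$ |

Condition 3.1(c) is immediate in all three cases. For the log-Weibull family, $\psi(z)=z$. For the other two, the hazard $H'$, where $H=e^\psi$, satisfies $(\log H')''<0$. Hence
$$1/\psi'(z)=\int_0^\infty H'(z-u)/H'(z)\,du$$
has positive derivative, which gives (b). Tail expansions show that $z\psi''/\psi'\to-1$ at $+\infty$ in both cases. Its limit at $-\infty$ is $1$ for the normal family and $0$ for the logistic family, which gives (a).

## 5 Discussion

A smaller NSE loss does not imply a better estimate. The loss decreases with every improvement found by simulation, but once $\log m\gg\sqrt n$ the selected fit is dominated by an inflated scale.

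Several questions remain. We have not evaluated $\gamma$ or found the limit law when $\log m\asymp\sqrt n$. Theorem 3.2 matches the term $1/\log m$ only up to an arbitrarily small power of $(\log m)/\sqrt n$. Trimmed index sets, models outside Condition 3.1, and averaging over runs are not covered.

## References

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B* 81.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48.

Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33.

Forneron, J.-J. and Ng, S. (2018). The ABC of simulation estimation with auxiliary statistics. *J. Econometrics* 205.

Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* 105.

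Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10.

Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *J. R. Stat. Soc. B* 30.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4.

Zhang, Z., Hu, X., Lu, C. and Liu, T. (2025). Indirect statistical inference with guaranteed necessity and sufficiency. arXiv:2509.20249.

## A Appendix

We write $Y_i$ for $Y_{(i)}$, and "w.h.p." for "with probability tending to one". The positive constants $c,C$ may change from line to line. Besides the subadditive ergodic theorem (Kingman, 1968), we use four classical results.

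- **Rényi (1953).** For unit exponential order statistics, the spacings $(n-j+1)(X_{(j)}-X_{(j-1)})$ are independent unit exponentials. For uniform order statistics, so are the variables $i\log(U_{(i+1)}/U_{(i)})$, $i<n$.
- **Massart (1990).** The Kolmogorov distance between an empirical distribution function and the true one exceeds $t$ with probability at most $2e^{-2nt^2}$.
- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Karlin and Rinott (1980).** If nonnegative functions on $\mathbb R^n$ satisfy $f_1(x)f_2(x')\le f_3(x\wedge x')f_4(x\vee x')$ for all $x,x'$, then $\int f_1\int f_2\le\int f_3\int f_4$.

### A.1 Proof of Proposition 2.1

The sublevel sets of $D(x,\cdot)$ in $\mathbb R^2$ are compact, so a minimizer exists. At a minimizer, three residuals equal $\pm\Delta$ with alternating signs. Otherwise some affine function of $Y_i$ has the signs of all extreme residuals, and adding a small multiple of it lowers the loss.

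Alternation forces $k>0$, since the residuals are strictly increasing when $k\le0$. A second minimizer would differ from the first by an affine function with weakly alternating signs at three points, and such a function vanishes.

If $\Delta=t$, then some three points $(Y_i,\psi^{-1}(x_i\pm t))$ are collinear, which has probability zero. Thus $\Pi$ is continuous and there are no ties between runs. Finally, $(1-T/m)^m\le e^{-T}$, and (1) is a union bound. ∎

### A.2 Proof of Theorem 2.2

The function $\mathcal V$ is nondecreasing. Successive integration and scaling give
$$2\prod_i\min(d_i,2)\le\mathcal V(d)\le2^N,\qquad \mathcal V(ad)\le a^N\mathcal V(d)\quad(a\ge1).\tag{3}$$
Removing constraint $i$ bounds $\mathcal V$ by a product of two such volumes, with equality if $d_i\ge2$. The subadditive ergodic theorem therefore gives a nonrandom limit $\phi(w)$. It is nonincreasing, at most $\log2$, and bounded on bounded intervals. Put
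$$\gamma_K=\int_0^K\{1-\log w-\phi(w)\}\,dw .$$

**Lemma A.1.** Almost surely, $N^{-1}\log\mathcal V\big((NE_i/(Ki))_{i<N}\big)\to K^{-1}\int_0^K\phi$.

*Proof.* Fix an integer $R$. For $0<r<R$, let $i_r$ be the first index $i\ge rN/R$ with $E_i\ge4K$. Put $i_0=0$ and $i_R=N$. Almost surely $i_r=rN/R+o(N)$, and the volume factorizes at these indices.

In block $r$, the quantity $Ki/N$ lies between $rK/R$ and $(r+2)K/R$. If it is replaced by a constant $w\le2K$, the block volume is a ratio of two volumes from the definition of $\phi(w)$. Its logarithm is then $\phi(w)N/R+o(N)$. Use monotonicity, with the upper bound in (3) for the first block, and let $R\to\infty$. ∎

**Lemma A.2.** Let $N\to\infty$, $N=o(n)$ and $N\varepsilon\to K>0$. Let $\xi$ be a data-dependent vector such that $(\xi_{i+1}-\xi_i)/(\ell_{i+1}-\ell_i)\to1$ in probability, uniformly in $i<N$. Then
$$\varepsilon\log P_Y\Big(\max_{i\le N}|x_i-\xi_i|\le\varepsilon\Big)\le-\gamma_K+o_P(1),$$
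with equality if $\xi=\ell$.

*Proof.* The derivative of $\log\{-\log(1-u)\}$ with respect to $\log u$ is $1+O(u)$ near zero. Rényi's representation thus gives $\xi_{i+1}-\xi_i=(1+o_P(1))E_i/i$, uniformly in $i<N$.

The ordered part of the box has volume $\varepsilon^N\mathcal V(((\xi_{i+1}-\xi_i)/\varepsilon)_i)$. On the box,
$$\sum_{i\le N}(x_i-x_N)=-\sum_{i<N}i(\xi_{i+1}-\xi_i)+O(N\varepsilon)=-N+o_P(N).$$
The log density of $(x_1,\dots,x_N)$ is
$$\log\frac{n!}{(n-N)!}+\sum_{i\le N}(x_i-x_N)+\{Nx_N-(n-N)e^{x_N}\}-\sum_{i\le N}e^{x_i}.$$
Maximizing the braces bounds it by $N\log N-2N+o_P(N)$. If $\xi=\ell$, then $ne^{x_N}/N\to1$ in probability, and equality holds.

By (3) and Lemma A.1, the resulting limit is $K\log K-2K+\int_0^K\phi=-\gamma_K$. ∎

**Lemma A.3.** Let $|a_j|\le1$ and $w>0$. There is a countable partition of $\mathbb R_+^N$ with two properties:

- Each partial sum $\sum_{j\le i}a_jE_j$ varies by at most $w$ on each cell.
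- The cell of $(E_1,\dots,E_N)$ has entropy at most $CN\min(w^{-2},w^{-1/2})$.

*Proof.* Padding with zero coefficients, assume $N$ is a power of two. Put $j_0=\max(0,2\log_2w)$ and $q_j=cw2^{-|j-j_0|/8}$, with $c$ chosen so that $\sum_jq_j\le w$. For each dyadic block of length $2^j$, record the integer $J$ nearest to $S/q_j$, where $S$ is the centered block sum. An initial segment uses at most one block of each length, which gives the first property.

Put $v_j=2^{j/2}/q_j$. Since $|J|\le2|S|/q_j$, $|J|\le J^4$ and $\mathbb ES^4\le C4^j$, we have $p:=\mathbb E|J|\le C\min(v_j,v_j^4)$. Comparison with the geometric distribution bounds the entropy of $J$ by
$$(1+p)\log(1+p)-p\log p+\min(p,1)\log2\le C\min(p^{3/4},p^{1/2}).$$
The total entropy is at most $C\sum_jN2^{-j}\min(v_j^3,v_j^{1/2})$. Use the first bound for $j<j_0$ and the second for $j\ge j_0$. The two geometric series give the claim. ∎

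*Proof of the theorem.* Let $Q$ be the normalized log probability in the statement, and put $\bar\gamma=\sup_K\gamma_K$. Lemma A.2 gives
$$Q\le-\gamma_K/s+o_P(1)\quad\text{for every }K.\tag{4}$$

For the lower bound, fix $0<6\eta<\min(s,t)$ and $K>1/\eta$. Put $s'=s-6\eta$ and $N=\lceil KL\rceil$. Write $e^{x_i}=\sum_{j\le i}E_j/(n-j+1)$, and likewise for $e^{\ell_i}$. Apply Lemma A.3, after rescaling, to the following blocks of indices $j>N$, for $a=0,1,\dots$

| Block | Bound on coefficients | Tolerance for partial sums |
|---|---|---|
| $2^aN<j\le2^{a+1}N$, $j\le n/2$ | $2/n$ | $\eta2^aN/(nL)$ |
| $2^a\le n-j+1<2^{a+1}$, $j>n/2$ | $2^{-a}$ | $\eta KL^{-1}\min(2^a/L,L/2^a)^{1/4}$ |

Let $e^{-\Xi}$ be the conditional probability that the simulated spacings lie in the same cells as the data spacings. Then $\Xi\ge0$, and $\mathbb E\Xi$ is the total entropy. Summing geometric series gives
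$$\mathbb E\Xi\le CL\{(\eta^2K)^{-1}+(\eta K)^{-1/2}\}.$$

At rank $i>N$, the first family of blocks contributes an error of at most $2\eta i/(nL)$. For $i>n/2$, the second contributes at most
$$C\eta KL^{-1}\min\{1,(L/(n-i+1))^{1/4}\}.$$
W.h.p. $e^{\ell_i}\ge i/(2n)$ for all $i\ge N$. Moreover, $L/(n-i+1)\to0$ uniformly for $i\le n-n_0$, while $e^{\ell_{n-n_0}}\to\infty$ in probability. So w.h.p. the total error is at most $5\eta e^{\ell_i}/L$ for all $i>N$.

Intersect the same-cell event with the conditionally independent event $\max_{i\le N}|x_i-\ell_i|\le s'/L$. On the intersection,
$$|e^{x_i-\ell_i}-1|\le(e^{s'/L}-1)e^{\ell_N-\ell_i}+5\eta/L\qquad(i>N).$$
Since $e^{\ell_N-\ell_{n_0}}\to0$ in probability, all the required inequalities hold. Lemma A.2 now gives
$$Q\ge-\gamma_{Ks'}/s'-\Xi/L-o_P(1).\tag{5}$$

For fixed $K$, (4), (5) and Markov's inequality imply $\bar\gamma<\infty$. Letting $K\to\infty$ and then $\eta\to0$ gives both $\gamma_K\to\bar\gamma$ and $Q\to-\bar\gamma/s$. Finally,
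$$\gamma\ge\gamma_{e/2}\ge\int_0^{e/2}(1-\log2w)\,dw=e/2. \qquad ∎$$

### A.3 Consequences of Condition 3.1

**Geometry.** We have
$$|\psi''/\psi'|\le C/(1+|z|),\qquad \psi'\ge c/(1+|z|).$$
The second inequality follows from concavity of $\psi$ for $z\le0$. For $z\ge0$ it follows from convexity of $H=e^\psi$, which gives $H(z)\le H(0)+zH'(z)$.

Call $z'$ *$\rho$-close* to $z$ if $|z'-z|\le C\rho(1+|z|)$. For small $\rho$, the inequality $|\psi(z')-\psi(z)|\le\rho$ implies closeness, and closeness implies $\psi'(z')=e^{O(\rho)}\psi'(z)$. Integrating $\psi''/\psi'$ gives, for small $|\theta|$,
$$\log\frac{(\psi\circ\theta)'(z)}{\psi'(z)}=\begin{cases}O(|\theta|)&\text{uniformly in }z,\\ \kappa(k-1)+o(|\theta|)&\text{as }z\to-\infty,\ |\theta|\to0.\end{cases}\tag{6}$$

Also, $\psi'$ has polynomial growth and $F$ has exponentially bounded tails. Hence w.h.p. all the maps $\theta\mapsto\psi(\theta Y_i)$ are $(\log n)^C$-Lipschitz on $|\theta|\le1/2$.

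**Likelihood.** The vector $Z=(\psi^{-1}(x_i))_i$ is an ordered sample from $F$. With $l(\theta,z)=\log k-V(\theta z)+V(z)$, a change of variables gives
$$P_Y(Z\in A)=\mathbb E_Y\big[e^{\sum_il(\theta,Z_i)};\ \theta Z\in A\big].\tag{7}$$
Suppose each $Z_i$ is $\rho$-close to $Y_i$, with $\rho$ and $|\theta|$ small. Then $|l(\theta,Z_i)-l(\theta,Y_i)|\le C\rho|\theta|B(Y_i)$. Taylor expansion of the log-likelihood, dominated by $B$, gives w.h.p.
$$\sum_il(\theta,Z_i)=-\tfrac n2\theta^T(I+R_n)\theta+O_P(\sqrt n\,|\theta|)+O(n\rho|\theta|).\tag{8}$$
Here $R_n$ is bounded, and is $o_P(1)$ uniformly on shrinking neighborhoods of $|\theta|=0$.

**Localization.** Let $K_x,K_Y$ be the Kolmogorov distances of the two samples from their true laws. The residuals at the two sample quartiles give
$$|\theta|\le C\{D(x,\theta)+K_x+K_Y\}\tag{9}$$
whenever the right side is small.

**A net bound.** Let $L\to\infty$, $L=o(n)$ and $r\to0$. Suppose that, for each $n$, either $L\ge n^{1/4}$ or $Lr\le n^{-c}$. Then
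$$P_Y\Big(\exists\,|\theta|\le r:\ \max_{i\le n_0}|x_i-\psi(\theta Y_i)|\le s/L\Big)\le e^{-L\gamma/s+o_P(L)}.\tag{10}$$
Indeed, the Lipschitz bound provides a net of size polynomial in $L$ that approximates all these centers within $\eta/L$. By (6), Lemma A.2 applies to the net point with the largest probability. Take a union bound, then let $K\to\infty$ and $\eta\to0$.

### A.4 Proof of Theorem 3.1

If $L\le n^{1/4}$, Massart's inequality gives $\max_jK_{x^j}=O_P(\sqrt{L/n})=O_P(1/L)$. The claim then follows from (9) and Corollary 2.1.

Assume now $L>n^{1/4}$, and put
$$\tau=L/n,\qquad\rho=1/L+n^{-1/2},\qquad r=\tau^{1/4}+L^{-1/2}.$$

**Step 1: the tube width.** By (9), w.h.p. the conditional probability that $D(x,\theta)\le s/L$ for some $|\theta|>r$ is at most $2e^{-cnr^2}$, and $nr^2/L\to\infty$. Together with (10) and Theorem 2.2, this gives $L^{-1}\log\Pi(s/L)\to-\gamma/s$.

Fix $T$ and write $\varepsilon=\varepsilon_T$. It follows that $s_0:=L\varepsilon\to\gamma$ in probability, and that parameters with $|\theta|>r$ are negligible in (1).

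**Step 2: sensitivity to the width.** Let $W(s,t)$ be the logarithm of the conditional probability of the following event. For some affine map $u$ with $|u|\le n^{-1/2}$,
$$L\psi'(Y_i)|Z_i-uY_i|\le\begin{cases}s,&i\le n_0,\\ t,&i>n_0.\end{cases}\tag{11}$$
The set of such $(Z,s,t)$ is convex, and $Z$ has a log-concave density. By Prékopa's theorem, $W$ is concave.

On (11), both $Z_i$ and $uY_i$ are $\rho$-close to $Y_i$. The left side of (11) is therefore $Le^{O(\rho)}|\psi(Z_i)-\psi(uY_i)|$. Theorem 2.2 and (10) give $W(s,t)/L\to-\gamma/s$ in probability.

Concave functions that converge pointwise converge locally uniformly. Comparing supergradients with difference quotients then shows that the supergradients converge too. Thus, uniformly on shrinking neighborhoods of $(\gamma,\gamma)$,
$$W(s,t)-W(s_0,s_0)=L\Big\{\frac{s-s_0}\gamma+o_P(|s-s_0|+|t-s_0|)\Big\}.\tag{12}$$

**Step 3: comparison of parameters.** For $|\theta|\le2r$, let $A_\theta$ be the event that $D(x,\theta\circ u)\le\varepsilon$ for some $|u|\le n^{-1/2}$. After the change of variables (7), its constraints read
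$$|\psi(\theta Z_i)-\psi(\theta uY_i)|\le\varepsilon .$$
Now $Y_{n_0}\to-\infty$ in probability. By (6) and the mean value theorem, this event lies between two events of the form (11), with
$$s=s_0e^{-\kappa(k-1)+o_P(|\theta|)+O(\rho)},\qquad t=s_0e^{O(|\theta|+\rho)}.$$
Combining (7), (8) and (12), we obtain, uniformly in $|\theta|\le2r$,
$$\begin{aligned}\log P_Y(A_\theta)={}&W(s_0,s_0)-\tfrac n2\theta^TI\theta-\kappa L(k-1)\\&+n\{o_P(|\theta|^2+\tau|\theta|)+O_P(\rho|\theta|+\rho\tau)\}.\end{aligned}$$
The main term is maximized at $\theta^\circ=-\kappa\tau I^{-1}(1,0)^T$.

Fix $\eta>0$ and take $M$ large. When $|\theta-\theta^\circ|\ge\eta\tau+M\rho$, the quadratic term dominates the errors, outside a data event of arbitrarily small probability. For these $\theta$,
$$P_Y(A_\theta)\le e^{-cn|\theta-\theta^\circ|^2}P_Y(A_{\theta^\circ})\le e^{-cn|\theta-\theta^\circ|^2}\,\Pi(\varepsilon).$$

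Every map of norm at most $r$ has the form $\theta\circ u$, with $\theta$ on a grid of mesh $n^{-1/2}/4$ and $|u|\le n^{-1/2}$. Since $\rho\ge n^{-1/2}$, the last bound sums over the distant grid points to at most $Ce^{-cM^2}\Pi(\varepsilon)$. Apply Proposition 2.1, choosing first $T$ and then $M$ large. This gives
$$|\hat\theta-\theta^\circ|\le\eta\tau+O_P(\rho).$$

Always $n^{-1/2}\le1/L+\tau$, and $\rho=o(\tau)$ when $L/\sqrt n\to\infty$. Both claims follow, because $(\hat\sigma-1,\hat\mu)^T=-\hat\theta+O(|\hat\theta|^2)$. ∎

### A.5 Proof of Theorem 3.2

Put
$$\lambda=\sqrt n/L\to\infty,\qquad r=\lambda^{-\delta}/L,\qquad\alpha=\lambda^{-2+\delta},\qquad\alpha'=\lambda^{-2+\delta/2}.$$
Suppose, for a contradiction, that $|\hat\theta|=O_P(r)$. We show that the estimator is then determined by the tails of the data, which carry too little information for this rate.

Call a rank *central* if $\alpha n\le i\le(1-\alpha)n$. Put $i_1=\lceil\alpha'n\rceil$ and $i_2=n-i_1$. W.h.p. $|Y_i|\le C\log\lambda$ for $i_1\le i\le i_2$. Hence, for fixed $M$,
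$$|\psi(\theta Y_i)-\ell_i|=o(1/L)\qquad(|\theta|\le Mr,\ i_1\le i\le i_2).\tag{13}$$
By (10) and a union bound over the runs, $\hat\Delta\ge\gamma/(2L)$ w.h.p.

**Step 1: the central residuals are $o_P(1/L)$.** Fix $M,T,\eta$ and write $\varepsilon=\varepsilon_T$. Theorem 2.2 gives $\varepsilon\le2\gamma/L$ w.h.p. In applying (1), we may also assume $\varepsilon\ge\gamma/(2L)$, by the lower bound on $\hat\Delta$. Define
$$\begin{aligned}A&=\{x:\ D(x,\theta)\le\varepsilon\text{ for some }|\theta|\le Mr\},\\ G&=\{x:\ x_i>\ell_i+\eta/L\text{ for some central }i\}.\end{aligned}$$
Let $S$ be the event, of positive probability, that
$$x_i\ge\max_{|\theta|\le Mr}\psi(\theta Y_i)-\varepsilon\ \text{ for all }i,\qquad 0\le x_i-\ell_i\le3\gamma/L\ \text{ for }i=i_1,i_2 .$$

If $x\in A\cap G$ and $x'\in S$, then $x\wedge x'\in A$, and by (13), $x\vee x'\in S\cap G$. The density $\pi$ of $x$ is a product density restricted to the lattice of ordered vectors. So $\pi(x)\pi(x')\le\pi(x\wedge x')\pi(x\vee x')$, and the Karlin–Rinott inequality gives
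$$P_Y(A\cap G)\le P_Y(A)\,P_Y(G\mid S).\tag{14}$$

To bound the last factor, let $U_i=1-\exp(-e^{x_i})$ and $d_i=\min(i,n-i)/n$. Condition on values of $x_{i_1},x_{i_2}$ allowed by $S$. The intermediate $U_i$ are then uniform order statistics on $[U_{i_1},U_{i_2}]$, independent of the outer coordinates. The $F(Y_i)$ have the same structure.

Consequently $U_i-F(Y_i)$ is a convex combination of its two endpoint values, plus an error bounded by the difference of two standard uniform order statistics. Kolmogorov's maximal inequality for exponential partial sums, applied on dyadic blocks from each end, bounds this error uniformly by
$$d_i\,O_P(i_1^{-1/2})=o_P(d_i/L).$$
The endpoint values are nonnegative and at most $\alpha'\lambda^{o(1)}/L=o(\alpha/L)$. Also $dU/dx\ge c\min(U,1-U)$.

Thus, with conditional probability $1-o_P(1)$, uniformly in the endpoints, we have $x_i\ge\ell_i-o(1/L)$ between the endpoints and $x_i\le\ell_i+o(1/L)$ at central ranks. By (13), the intermediate constraints of $S$ then hold, and $G$ fails. Hence $P_Y(G\mid S)\to0$ in probability.

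Downward deviations are treated in the same way, with $\wedge$ and $\vee$ exchanged. Since $P_Y(A)\le\Pi(\varepsilon)$, Proposition 2.1, (13) and (14) prove Step 1.

**Step 2: shifting the tails.** Choose $M$ so that $P(|\hat\mu|\le Mr)\ge3/4$ for large $n$, and put $v=3Mr$. Let $\chi:\mathbb R\to[0,1]$ be a smooth function of $F(z)$ such that

- $\chi=1$ where $\min(F,1-F)\le2\alpha$,
- $\chi=0$ where $\min(F,1-F)\ge3\alpha$,
- $|\chi'|\le Cf/\alpha$.

Since $f=\psi'e^{\psi-e^\psi}$, we have $|\chi'|\le(\log\lambda)^C$. Also $V'=\psi'(e^\psi-1)-\psi''/\psi'$ has all moments under $F$. Hölder's inequality gives
$$J:=\int(\chi'-V'\chi)^2f\le\alpha^{1-o(1)}.$$

Move each observation for time $v$ along the flow $\dot z=\chi(z)$, and call the result $Y_i'$. The flow preserves ranks. It acts unitarily on square roots of densities, with generator $-(\chi\partial_z+\chi'/2)$, so it moves $\sqrt f$ by at most $v\sqrt J/2$ in $L^2$. Because $nv^2J\le\lambda^{-\delta+o(1)}$, the total variation distance between the laws of the samples $Y$ and $Y'$ tends to zero.

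Use the same simulated samples for both data sets. W.h.p. both fits have $|\hat\theta|\le1/2$, loss at least $\gamma/(2L)$, and central residuals at most $\gamma/(4L)$ in absolute value. Also w.h.p. $Y_i'=Y_i+v$ at every noncentral rank, since $v(\log\lambda)^C\to0$.

Apply the map $z\mapsto\hat\theta(z-v)$ to $Y'$, with the same run $\hat x$. The noncentral residuals are unchanged, and the central ones change by $o(1/L)$. Hence $\hat\Delta'\le\hat\Delta$. The reverse shift gives $\hat\Delta\le\hat\Delta'$. By uniqueness, $\hat\mu'=\hat\mu+3Mr$ w.h.p.

But $|\hat\mu|\le Mr$ and $|\hat\mu'|\le Mr$ hold together with probability at least $1/2-o(1)$. This is a contradiction. ∎

### A.6 Proof of Theorem 3.3

Fix $T$ and write $\varepsilon=\varepsilon_T$. For any $\omega_n\to\infty$ with $\omega_n=o(n)$, Theorem 2.2 gives $\Pi(\omega_n/n)\ge e^{-o_P(n)}$. Hence $n\varepsilon=O_P(1)$. Fix $M$ and work on the event $\varepsilon\le M/n$. Write $p(\theta,t)=P_Y(D(x,\theta)\le t)$.

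**Step 1: a wider tube.** For small $\delta>0$, put $h(z)=z+\delta$ if $\psi''<0$, and $h(z)=(1-\delta)z$ if $\psi''\equiv0$. Then $(\psi\circ h)'\le\psi'$ everywhere, and $(\psi\circ h)'\le e^{-c\delta}\psi'$ on $[-2,2]$.

Call a rank *isolated* if $|Y_i|\le1$ and both adjacent gaps of $\ell$ exceed $10M/n$. By Rényi's representation, w.h.p. at least $c_Mn$ ranks are isolated.

For $|\theta|\le\delta$, enlarge the box $\{D(x,\theta)\le\varepsilon\}$ by the factor $e^{c\delta}$ in each isolated coordinate. The order constraints involving these coordinates hold automatically, so each multiplies the probability by $e^{c\delta+O(\varepsilon)}$.

On the enlarged box, $|\psi(hZ_i)-\psi(h\theta Y_i)|\le\varepsilon$ for all $i$. By (8), also $\sum_il(h,Z_i)\ge-Cn\delta^2$ there. Fixing $\delta$ small enough in terms of $M$, (7) gives w.h.p., for some $c_1>0$,
$$p(h\circ\theta,\varepsilon)\ge e^{c_1n}p(\theta,\varepsilon)\qquad(|\theta|\le\delta).\tag{15}$$

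**Step 2: integration over the parameter.** Contracting the box towards its center preserves order and gives
$$p(\theta,(1+1/n)\varepsilon)\le3p(\theta,\varepsilon).$$
Indeed, the Jacobian is at most $e$. The density changes by a factor $1+o_P(1)$, because concavity of $\psi$ gives $\max_ie^{\psi(\theta Y_i)}\le Ce^{2\ell_n}=O_P(\log^2n)$.

Let $A$ be the event that $D(x,\theta)\le\varepsilon$ for some $|\theta|\le\delta/2$. On $A$, the Lipschitz bound shows that $\{|\theta|\le\delta:\ D(x,\theta)\le(1+1/n)\varepsilon\}$ has area at least $\varepsilon^2n^{-4}$. For every $x$, the two quartile constraints show that $\{|\theta|\le1/2:\ D(x,\theta)\le\varepsilon\}$ has area at most $C\varepsilon^2$.

By Fubini's theorem and (15),
$$\varepsilon^2n^{-4}P_Y(A)\le3e^{-c_1n}\int_{|\theta|\le\delta}p(h\circ\theta,\varepsilon)\,d\theta\le Ce^{-c_1n}\varepsilon^2\,\Pi(\varepsilon).$$
Proposition 2.1 now gives
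$$\limsup_nP(|\hat\theta|\le\delta/2)\le e^{-T}+\limsup_nP(n\varepsilon>M).$$
The right side can be made arbitrarily small by choosing $T$ and then $M$. ∎
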